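# Green's functions of 3D elliptic PDEs can be exactly low rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that learn elliptic solution operators replace the far-field blocks of a Green's function by low-rank approximants. In one dimension, no approximation is needed. We prove that the same can happen in three dimensions, on all blocks beyond a fixed distance at once. Every uniformly elliptic resistor network of finite range on $\mathbb Z^3$ is reproduced exactly by a PDE whose scalar coefficient is bounded above and below: away from the diagonal, the Green's function of the PDE is an interpolant of the lattice Green's function. Consequently, every uniformly elliptic solution operator is a limit of elliptic solution operators, of bounded contrast, whose interior admissible blocks have finite rank down to any prescribed depth.

*Green's functions | hierarchical matrices | PDE learning | resistor networks*

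Fast solvers and learning algorithms for elliptic partial differential equations (PDEs) rest on the observation that a distant source is felt through only a few modes. In one dimension this is literally true, since the off-diagonal blocks of a Green's function have rank one. In higher dimensions it is regarded as an approximation. The difference matters. Peeling [1] recovers blocks of finite rank without error, and much of the analysis of Boullé, Halikias, and Townsend [2] is spent on the errors that arise because the blocks are only close to finite rank.

In this paper, we ask whether these errors are unavoidable. Can a uniformly elliptic operator in three dimensions have finite rank on all the admissible blocks of a hierarchical partition? We show that it can, for any partition of finite depth in the interior of the domain, and that such operators approximate all others.

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain and consider
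$$-\nabla\cdot(A\nabla u)=\varphi\ \text{ in }\Omega,\qquad u|_{\partial\Omega}=0,$$
where $A$ is symmetric and measurable, with $\kappa^{-1}I\le A\le\kappa I$. We write $\mathscr F_A$ for the solution operator on $L^2(\Omega)$ and $G_A$ for its kernel.

On an admissible block, $G_A$ is within $\epsilon$ of a kernel of rank $\mathcal O(\log^4(1/\epsilon))$ [3]. Approximate structure of this kind gives polylogarithmic sample complexity [2, 4]. Numerical homogenization similarly reduces the PDE to a sparse system, with a localization error that decays exponentially or faster [5–7]. For familiar operators, exactness is impossible. Indeed, let $X,Y\subset\Omega$ be disjoint closed balls, and let $\varphi$ be an $H^1$ solution of the homogeneous equation in $Y$, extended by zero. If $\mathscr F_A\varphi$ vanishes on $X$ and unique continuation holds, then it vanishes outside $Y$, so $\|\varphi\|^2=\int_YA\nabla\mathscr F_A\varphi\cdot\nabla\varphi=0$. Thus every block has infinite rank when $A$ is Lipschitz, and also for measurable coefficients in the plane.

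In three dimensions, Pliś and Miller constructed rough operators having one nonzero solution that vanishes on an open set [8, 9]. Recent work gives distinct uniformly elliptic scalar coefficients with the same Dirichlet-to-Neumann map [10, 11]. Camar-Eddine and Seppecher obtained nonlocal networks as limits of conductivities with unbounded contrast [12]. Our question requires unique continuation to fail on a subspace of finite codimension, around every point, with bounded contrast. We know of no earlier example.

A *$\kappa$-network* is a symmetric family of conductances $c_{ij}\in\{0\}\cup[\kappa^{-1},\kappa]$, indexed by $i,j\in\mathbb Z^3$, which are nonzero when $|i-j|=1$ and zero when $|i-j|>\kappa$. Its operator is $(\mathbf Lv)_i=\sum_jc_{ij}(v_i-v_j)$, and $\mathbf G$ denotes its decaying Green's function.

**Theorem 1.** *For every $\kappa\ge1$ there is a constant $C$ with the following properties.*

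*(i) For every $\kappa$-network, there are a measurable $a:\mathbb R^3\to[C^{-1},C]$ and functions $\psi_i\in L^2$, supported in the balls $B(i,C)$, such that the Green's function of $-\nabla\cdot a\nabla$ on $\mathbb R^3$ satisfies*
$$G_a(x,y)=\sum_{i,j}\psi_i(x)\,\mathbf G_{ij}\,\psi_j(y)\qquad\text{for almost all }x,y\text{ with }|x-y|\ge C.$$

*(ii) For every $\Omega$ and $A$ as above and all $\epsilon,h>0$, there is a measurable $a:\Omega\to[C^{-1},C]$ such that $\|\mathscr F_a-\mathscr F_A\|_2\le\epsilon$ and $G_a$ has finite rank on every block $X\times Y$ with $\operatorname{dist}(X,Y\cup\partial\Omega)\ge h$.*

For example, the seven-point Laplacian is the exact far-field description of a uniformly elliptic PDE. In part (ii), the contrast does not depend on $\epsilon$ or $h$. On a cube compactly contained in $\Omega$, we can therefore make every admissible block finite rank, to any depth. Peeling with a sufficiently large target rank then recovers these blocks exactly, with probability one, for any injective covariance operator.

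Treating one block would not suffice, because sources may lie inside the material that treats it. Instead, we show that any part of a network can be replaced by a continuum through a local operation that makes no error. Four rounds of this operation turn the whole lattice into a PDE. A given cube depends on boundedly many of the operations, and all the others can be undone. Seen from that cube, the rest of the medium is still the lattice, which communicates with it through finitely many nodes.

The local operation combines thin-wire constructions [12], self-stresses of frameworks [13], Korn inequalities along chains of cubes [14], and localization estimates [5]. The main difficulty is to cancel exactly the leakage through the material between the wires. We do this with a network that refines toward the faces of each cube and is rigid enough for its conductances to absorb every small error.

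In summary, the truncation error in the hierarchical structure is not forced by ellipticity or by the dimension. Our constants are very large, and we do not treat blocks in which both sets approach the Dirichlet boundary. The ranks cannot stay bounded over infinitely many levels (Remark 10). Whether one coefficient can have finite rank at every level remains open.

## Supporting Information Text

## 1. Hybrid media and exact refinements

We write $\langle u\rangle_P$ for the mean of $u$ over $P$, and $du_e$ for its difference across an oriented edge $e$. Theorem 1 follows from a local statement.

**Theorem 2.** *For every $\kappa$ there is $C$ such that every $\kappa$-network admits a measurable $a:\mathbb R^3\to[C^{-1},C]$, sets $P_i\subset B(i,C)$, and functions $\phi_i\in H^1$, $\psi_i\in L^2$ supported in $B(i,C)$, with $|P_i|\ge C^{-1}$, $\|\phi_i\|_{H^1}\le C$, and $\sum_i\phi_i=1$. Writing $\bar u_i=\langle u\rangle_{P_i}$, they satisfy:*

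*(a) $\int a\nabla\phi_i\cdot\nabla u=(\mathbf L\bar u)_i$ for all $u\in H^1_{\rm loc}$.*

*(b) If $\mathbf Lv=0$ in $B(i,C)$ and $u=\sum_jv_j\phi_j$, then $\bar u_i=v_i$.*

*(c) If $\nabla\cdot a\nabla u=0$ in $B(x,3C)$, then $u=\sum_i\bar u_i\psi_i$ on $B(x,1)$.*

This section defines the intermediate media and states the local operation (Proposition 5). Section 2 realizes finitely many prescribed fields in one cube. Section 3 constructs compatible fields on all cubes and proves the theorems.

**A. Hybrid media.** A *solid* is a union $Z$ of closed unit cubes of the integer grid whose boundary is locally a Lipschitz graph. We allow $Z=\emptyset$ and $Z=\mathbb R^3$. Solids have finitely many local shapes, so their Lipschitz constants are uniform.

The *Whitney cubes* of $Z$ are the maximal dyadic cubes $Q$ of side $r_Q\le1$ such that the interior of $3Q$ misses $Z$. The sides of touching cubes differ by a factor of at most two. Two cubes are *adjacent*, or one *step* apart, if they meet in a square. We call that square a *face*.

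**Definition 3** (Hybrid). *A hybrid $H$ consists of a solid $Z$, a coefficient $a$ on $Z$, and a network in which each node $i$ has a home Whitney cube $Q_i$, of side $r_i$. It is $M$-regular if:*

1. *$M^{-1}\le a\le M$, and the edges at $i$ have conductances in $[r_i/M,Mr_i]$.*
2. *Each cube is home to at most $M$ nodes and is within $M$ steps of a home.*
3. *The homes of the ends of an edge are at most $M$ steps apart. Nodes whose homes are $n$ steps apart are joined by a path of at most $M(n+1)$ edges.*

We place each node at the center of its home. A function on $H$ consists of a function on $Z$ and values $u_i$ at the nodes. The space $\mathcal D(H)$ is defined by the norm
$$\|u\|^2=\inf\Big\{\|\tilde u\|^2_{H^1(\mathbb R^3)}+\sum_ir_i\,|u_i-\langle\tilde u\rangle_{Q_i}|^2:\ \tilde u=u\text{ on }Z\Big\}.$$
Finiteness of this norm forces the node values to attain the trace of $u$ on $\partial Z$. By Poincaré's inequality, the energy
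$$\mathcal E_H(v,u)=\int_Za\nabla v\cdot\nabla u+\sum_ec_e\,dv_e\,du_e$$
is bounded on $\mathcal D(H)$. A function $v$, locally in $\mathcal D(H)$, is *harmonic* in an open set if $\mathcal E_H(v,u)=0$ for all $u$ compactly supported there. It is harmonic at the node $i$ if $\sum_jc_{ij}(v_i-v_j)=0$.

**B. Exact refinements.** We now specify what it means to add a continuum without error.

**Definition 4** (Refinement). *A hybrid $H'$ refines $H$ if $Z'\supset Z$, the coefficients agree on $Z$, and there are bounded linear maps $\Phi:\mathcal D(H)\to\mathcal D(H')$ and $\Pi:\mathcal D(H')\to\mathcal D(H)$ such that*
$$\mathcal E_{H'}(\Phi v,u)=\mathcal E_H(v,\Pi u).\tag{1}$$
*Both maps must enlarge supports by a bounded distance (their range), preserve constants, and leave functions unchanged on $Z$.*

Refinements can be composed. By Eq. (1), both maps send harmonic functions to functions that are harmonic in a slightly smaller set.

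**Proposition 5** (Local filling). *Let $H$ be $M$-regular, let $Z'\supset Z$ be a solid, and put $D=Z'\setminus Z$. There is an $M'$-regular refinement with solid $Z'$, where $M'$ depends only on $M$ and also bounds the norms and ranges of $\Phi$ and $\Pi$. Moreover:*

1. *The hybrid and the two maps are obtained by operations that each read and change only a ball of radius $M'$ centered in $D$.*
2. *$(\Pi u)_i$ is either the value of $u$ at a node whose home has side at least $r_i/M'$, or its mean over a subset of $Z'$ of measure at least $r_i^3/M'$.*
3. *$(\Pi\Phi v)_i=v_i$ whenever $v$ is harmonic at $i$.*

## 2. Exact realization of finitely many fields in a cube

Let $Q$ be the unit cube, and let $\Sigma\subset\partial Q$ be a union of nonoverlapping dyadic squares of side $1$ or $1/2$, again called faces. We are given finitely many nodes $j$, called *hubs*, with values $\tau_j\in\mathbb R^m$ and mutual conductances $\gamma_{jk}$. We are also given densities $\rho_j$ on $\Sigma$ and a continuous map $f:\Sigma\to\mathbb R^m$. Set $g=\sum_j\rho_j(f-\tau_j)$.

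**Assumption 1.** *For some constant $M$:*

1. *The dimension $m$, the number of hubs, and all $|\tau_j|$ are at most $M$. The convex hull of the $\tau_j$ contains a ball of radius $1/M$.*
2. *All $\gamma_{jk}$, $j\ne k$, and all $\rho_j$ take values in $[1/M,M]$.*
3. *On each face, $\|f\|_{C^2}\le M$ and $\|g\|_{C^1}\le M$. Within $1/M$ of each side of a face, $g=0$ and $f$ depends only on the coordinate along that side.*

These data describe a circuit in which every point of $\Sigma$ is wired to every hub. On a field with hub values $V_j$ and boundary values $V_\infty$, the circuit acts by
$$\mathcal I(V)=\sum_{j<k}\gamma_{jk}(\tau_j-\tau_k)\cdot(V_j-V_k)+\sum_j\int_\Sigma\rho_j(f-\tau_j)\cdot(V_\infty-V_j).\tag{2}$$
For a scalar field $u$, the same formula defines a vector $\mathcal I(u)\in\mathbb R^m$. We will reproduce $\mathcal I$ exactly, first by a network of bounded degree and then by a PDE. Constants in Sections 2A and 2B depend only on $M$.

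**A. A network that refines toward the boundary.** Let $\mathcal V_k$ be the vertices of the mesh of width $2^{-k}$ on $\Sigma$, with different levels regarded as disjoint. For $p\in\mathcal V_k$, let $r_p=2^{-k}$, let $\theta_p$ be the bilinear hat function, and let $\omega_p=\int_\Sigma\theta_p\asymp r_p^2$. Fix a large $k_0$ and put $r_*=2^{-k_0}$.

The nodes are the hubs and the pairs $(q,\alpha)$, where $q\in\mathcal V_k$, $k>k_0$, and $\alpha$ is one of the $2m$ signed coordinate vectors of $\mathbb R^m$. Their values are
$$U_j=\tau_j,\qquad U_{q,\alpha}=f(q)-r_qg(q)+r_q^{3/2}\alpha.$$

For $p\in\mathcal V_k$ with $k\ge k_0$, the *clique* $C_p$ consists of the nodes $(q,\alpha)$ with $q\in\mathcal V_{k+1}\cup\mathcal V_{k+2}$ and $\theta_p(q)>0$. Those of level $k+1$ form its *upper layer*. The weights $\mu_p(q)=\theta_p(q)\omega_q/(2\omega_p)$ sum to one. Between any two of its nodes, the clique contributes the conductance
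$$\frac{16\,\omega_p}{r_p}\,\frac{\mu_p(q)\mu_p(q')}{2m}\Big(\lambda\delta_{\alpha\alpha'}+\frac{1-\lambda}{2m}\Big)\asymp r_p.$$
Here $\lambda\approx0.918$ is defined by
$$\lambda\sigma(2^{1/2}+2)=\tfrac34,\qquad\sigma=\tfrac12(2^{-3/2}+2^{-3}).$$
Each *top node*, meaning one of level $k_0+1$, is joined to hub $j$ with conductance $\frac1{2m}\int\theta_q\rho_j$. The hubs are joined by $\gamma$. We denote the resulting conductances by $c^0_e$.

A *test field* is a function on the nodes such that $V_{q,\alpha}=V_\infty(q)+\mathcal O(r_q)$ for some Lipschitz $V_\infty$. For test fields with values in $\mathbb R^m$, define the residual and the strain by
$$\mathcal R(V)=\sum_ec_e^0\,dU_e\cdot dV_e-\mathcal I(V),\qquad\mathcal S(V)=\sum_ec_e^0\,|dU_e\cdot dV_e|.$$
The sums converge because $\sum_pr_p^3<\infty$. A field is *rigid* if it equals $b+SU$, with $b$ constant and $S$ antisymmetric. The functionals $\mathcal I$, $\mathcal R$, and $\mathcal S$ are unchanged when a rigid field is added to $V$.

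**B. A discrete Korn inequality.** For $\xi\in\mathbb R^m$, put $\|\xi\|_p=\max_{e\subset C_p}|\xi\cdot dU_e|$. Then
$$\|\xi\|_p\asymp r_p\big(|\nabla(\xi\cdot f)(p)|+|\xi\cdot g(p)|\big)+r_p^{3/2}|\xi|.\tag{3}$$
The upper bound is Taylor's formula. For the lower bound, vary first $\alpha$, then $q$ within the upper layer, and finally the level. The Taylor remainders are $\mathcal O(r_p^2|\xi|)$, which the first variation already controls. The expression in parentheses is $C|\xi|$-Lipschitz along $\Sigma$, so nearby cliques of comparable size have comparable norms.

**Lemma 6** (Korn inequality). *Every test field $V$ differs by a rigid field from a field $V'$ satisfying*
$$\sum_j|V'_j|+\sum_{\nu\ {\rm top}}r_*^2|V'_\nu|+\sum_pr_p\max_{e\subset C_p}\|dV'_e\|_p\le C\,\mathcal S(V).$$

*Proof.* We first treat one clique. Let $\delta_p=\max_{e\subset C_p}|dU_e\cdot dV_e|$. We claim that some rigid field satisfies
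$$\|V_\nu-b_p-S_pU_\nu\|_p\le C\delta_p\qquad(\nu\in C_p).\tag{4}$$
The claim is invariant under translations and under $(U,V)\mapsto(TU,T^{-\top}V)$. By choosing a simplex of maximal volume, we may assume that $U_0=0$, that $U_1,\dots,U_m$ are the coordinate vectors, and that all values lie in $[-1,1]^m$. Subtract $V_0$. The symmetric part of the matrix $(U_i\cdot V_j)$ is then $\mathcal O(\delta_p)$. Subtracting the rigid field given by its antisymmetric part leaves $V_1,\dots,V_m=\mathcal O(\delta_p)$. The edges from any other node to $0,\dots,m$ now give Eq. (4).

The same argument applies to the hubs. Subtract their rigid field and call the result $V'$, so that $|V'_j|\le C\mathcal S$. For a top node, Assumption 1 gives
$$|V'_\nu|\le C\sum_j|(U_\nu-\tau_j)\cdot(V'_\nu-V'_j)|+C\sum_j|V'_j|.$$
Its edges to the hubs have conductance comparable to $r_*^2$. This bounds the second sum in the lemma.

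Now apply Eq. (4) to $V'$, and put $|S|_p=\max_{e\subset C_p}\|S\,dU_e\|_p$. For antisymmetric $S$, this is comparable to the maximum over edges in the upper layer alone. Indeed, by the proof of Eq. (3) and duality, every difference in $C_p$ is a bounded combination of upper-layer differences and $r_pg(p)$. The latter is itself a bounded combination of differences in $C_p$, and $g(p)\cdot Sg(p)=0$.

For $p\in\mathcal V_k$ with $k>k_0$, choose a parent $\hat p\in\mathcal V_{k-1}$ with $\theta_{\hat p}(p)>0$. The upper layer of $C_p$ lies in $C_{\hat p}$, so
$$|S_p-S_{\hat p}|_p\le C(\delta_p+\delta_{\hat p}).$$
At level $k_0$, set $S_{\hat p}=0$. There $|S_p|_p\le C\delta_p+Cr_*\max|V'_\nu|$, with the maximum taken over the top nodes of $C_p$. Hence $\sum_pr_p|S_p-S_{\hat p}|_p\le C\mathcal S$.

If $p'$ lies $n$ generations below $p$, Eq. (3) gives $\|\xi\|_{p'}\le C2^{-n}\|\xi\|_p$. Applying this in both arguments of $S$ gives $|S|_{p'}\le C4^{-n}|S|_p$. There are at most $C4^n$ such descendants. Telescoping along ancestors, we obtain
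$$\sum_{p'}r_{p'}|S_{p'}|_{p'}\le C\sum_pr_p|S_p-S_{\hat p}|_p\sum_{n\ge0}4^n\,2^{-n}\,4^{-n}\le C\mathcal S.$$
Finally, $\|dV'_e\|_p\le|S_p|_p+C\delta_p$ for $e\subset C_p$. □

**Lemma 7** (Small residual). *Every test field satisfies $|\mathcal R(V)|\le Cr_*^{1/2}\mathcal S(V)$.*

*Proof.* Call $\sum_{\nu'}c^0_{\nu\nu'}(U_\nu-U_{\nu'})$ the *load* at $\nu$. By symmetry on each face,
$$\sum_q\mu_p(q)f(q)=f(p)+\mathcal O(r_p^2).$$
On the side of a face, symmetry fails only in a direction in which $f$ is constant. Also, $\sum_{p\in\mathcal V_k}\theta_p(q)f(p)=f(q)+\mathcal O(4^{-k})$. The $\mu_p$-means of $r_q$ and $r_q^{3/2}$ are $\frac38r_p$ and $\sigma r_p^{3/2}$. Therefore the cliques based $l$ levels above $q$, for $l=1,2$, contribute to the load at $(q,\alpha)$ the amount
$$\frac{\omega_q}{2m}\Big[(-1)^lg(q)+8r_q^{1/2}\big(2^{-l}-\lambda\sigma2^{l/2}\big)\alpha+\mathcal O(r_q)\Big].\tag{5}$$
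By the choice of $\lambda$, the two contributions add up to $\mathcal O(r_q^3)$.

A top node receives only the term $l=1$. Its hub edges add $\frac{\omega_q}{2m}(g(q)+\mathcal O(r_*))$, so its load is $\mathcal O(r_*^{5/2})$. The load at hub $j$ differs by $\mathcal O(r_*)$ from the coefficient of $V_j$ in Eq. (2).

Sum by parts over the cliques of level at most $k$. The nodes of level $k+2$ receive only the term $l=2$. Their total contribution tends to $\int g\cdot V_\infty$, which is the remaining part of $\mathcal I(V)$. With $V'$ as in Lemma 6, we get
$$|\mathcal R(V)|\le Cr_*^{1/2}\mathcal S+C\sum_{k>k_0}2^{-k}A_k,\qquad A_k=\sum_{q\in\mathcal V_k}\sum_\alpha\omega_q|V'_{q,\alpha}|.$$

For $q\in\mathcal V_k$ and $q'\in\mathcal V_{k+1}$, the weights $\theta_q(q')\omega_{q'}$ have marginals $\omega_q$ and $\omega_{q'}$. They vanish unless the corresponding nodes share a clique. Since $|\xi|\le Cr_p^{-3/2}\|\xi\|_p$, Lemma 6 gives
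$$A_{k_0+1}\le C\mathcal S,\qquad A_{k+1}\le A_k+C2^{k/2}\mathcal S.$$
Thus $A_k\le C2^{k/2}\mathcal S$, and the lemma follows. □

**C. Removing the error.** Fix $k_0=k_0(M)$ so that $|\mathcal R|\le\frac14\mathcal S$. Constants may now depend on $k_0$.

**Proposition 8** (Exact realization). *Under Assumption 1, the following hold.*

*(a) There are conductances $c_e\in[\frac12c_e^0,\frac32c_e^0]$ such that $\sum_ec_e\,dU_e\,du_e=\mathcal I(u)$ for every scalar test field $u$.*

*(b) If $\Sigma=\partial Q$, there are a coefficient $a:Q\to[C^{-1},C]$, sets $K_j\subset Q$ with $|K_j|\ge C^{-1}$, and $\Phi_Q\in H^1(Q;\mathbb R^m)$ of norm at most $C$, such that $\Phi_Q$ has trace $f$, $\langle\Phi_Q\rangle_{K_j}=\tau_j$, and*
$$\int_Qa\nabla\Phi_Q\cdot\nabla u=\mathcal I(u)\qquad(u\in H^1(Q)).$$
*On the right, $u_j=\langle u\rangle_{K_j}$ and $u_\infty=u|_{\partial Q}$.*

*Proof.* Part (a) is the Hahn–Banach theorem, applied to $\mathcal R$ on the subspace of $\ell^1$ formed by the sequences $(c_e^0\,dU_e\cdot dV_e)_e$. We prove (b) in three steps.

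*The medium.* Take a dyadic Whitney decomposition of the interior of $Q$. Give $(q,\alpha)$ a home of side comparable to $r_q$, within $Cr_q$ of $q$, and give the hubs a fixed central home. The network then has the properties in Definition 3. Let $r_e$ be the side of the home of one end of $e$.

Divide each Whitney cube into $N^3$ subcubes. At the center of each subcube, place a stack of three cubes of one fifth its side, and call the outer two *electrodes*. Give each edge $e$ its own stack in the home of one of its ends. Call the middle cube $T_e$, and assign one electrode to each end of $e$. Assign all other electrodes to nodes a bounded number of steps away.

Join the electrodes of each node $\nu$ by thin tubes to form a connected Lipschitz domain $K_\nu$, contained in a bounded cluster of Whitney cubes. We require the $K_\nu$ to have disjoint closures and the tubes to avoid the middle cubes. This is possible because finitely many disjoint boxes and polygonal arcs do not disconnect a three-dimensional domain.

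To obtain uniform constants, color the nodes with finitely many colors so that clusters of one color are disjoint. Choose the arcs color by color, by a rule depending only on the existing configuration in the cluster, up to translation and dilation. Then thicken them. By induction on the colors, only finitely many configurations occur.

Let $\mathcal T=\{(t_e):|t_e|\le\frac12\}$. For $t\in\mathcal T$, put $c_e=(1+t_e)c_e^0$ and define
$$a=\delta^{-1}\text{ on each }K_\nu,\qquad a=c_e/\operatorname{side}(T_e)\text{ on }T_e,\qquad a=\delta\text{ elsewhere}.$$
Write $\mathfrak a(u,v)=\int_Qa\nabla u\cdot\nabla v$. Choose a Lipschitz partition of unity $(\chi_\nu)$, supported in bounded clusters and with gradients $\mathcal O(1/r)$ on cubes of side $r$, such that $Iu=\sum_\nu u_\nu\chi_\nu$ equals $u_\nu$ on $K_\nu$ and is affine on each $T_e$. For a test field $u$, the function $Iu$ is Lipschitz and has trace $u_\infty$.

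Let $\mathcal Z$ consist of the functions in $H^1_0(Q)$ with mean zero on every $K_\nu$. Let $H_tu=Iu+z$ minimize the energy over $z\in\mathcal Z$. The form
$$\mathcal B_t(u,v)=\mathfrak a(H_tu,H_tv)=\mathfrak a(H_tu,Iv)$$
is symmetric and vanishes on constants.

*The leakage.* Set $\|\xi\|_e=\|\xi\|_p$ for a clique $C_p$ containing $e$, and $\|\xi\|_e=|\xi|$ for edges at hubs. Fix an edge $e$ and take $u=\xi\cdot U$. Choose a weight $w$ comparable to $\Theta^{-n}$ on cubes $n$ steps from $e$, with $|\nabla w|\le C_\Theta w/r$. The number of such cubes, the ratios of their sides, and the ratios of the norms $\|\cdot\|_{e'}$ grow at most exponentially in $n$, at a rate independent of $N$. For a large fixed $\Theta$, therefore,
$$\Lambda^2:=\int w|\nabla Iu|^2\le C_N\,r_e\|\xi\|_e^2.$$

Let $E_\nu z$ extend $z|_{K_\nu}$ to a small neighborhood that misses the other conductors. Since $z$ has mean zero on $K_\nu$, we can arrange that $\|\nabla E_\nu z\|_{L^2}\le C_N\|\nabla z\|_{L^2(K_\nu)}$. Put $z_0=z-\sum_\nu E_\nu z$, let $w_\nu$ be a value of $w$ on $K_\nu$, and define
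$$X^2=\int wa|\nabla z_0|^2,\qquad Y^2=\delta^{-1}\sum_\nu w_\nu\int_{K_\nu}|\nabla z|^2,\qquad z_w=wz_0+\sum_\nu w_\nu E_\nu z\in\mathcal Z.$$

The function $z_0$ vanishes on every electrode. Poincaré's inequality on the subcubes and on the $T_e$ gives
$$\int az_0^2\,|\nabla w|^2/w\le C_\Theta N^{-2}X^2.$$
Outside the conductors $a\le C_N$, so the extensions have weighted energy at most $C_N\delta Y^2$ there. Expanding,
$$\mathfrak a(z,z_w)\ge(1-C_\Theta N^{-1}-C_N\delta^{1/2})(X^2+Y^2).$$
Fix $N$ large. For small $\delta$, the first factor exceeds $1/2$.

On the other hand, $\mathfrak a(z,z_w)=-\mathfrak a(Iu,z_w)$. The conductors contribute nothing to the latter. On each $T_{e'}$, the term $wz_0$ also contributes nothing, because it vanishes on both ends and $\nabla Iu$ is constant and axial. The remaining terms are at most $C\delta^{1/2}\Lambda(X+Y)$. Hence $X+Y\le C\delta^{1/2}\Lambda$.

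Using short paths in the network, write $\nabla Iv=\sum_edv_e\,\eta_e$, where $\eta_e$ is supported near $e$, vanishes on the conductors, and satisfies $\|\eta_e\|_{L^2}^2\le Cr_e$. The cubes $T_e$ contribute exactly $\sum_ec_e\,du_e\,dv_e$ to $\mathfrak a(Iu,Iv)$. The rest of the flux of $H_tu$, outside the conductors, has $L^2$ norm at most $C\delta^{1/2}\Lambda$ near $e$. Pairing it with $\eta_e$ and summing over components gives
$$\mathcal B_t(U,V)=\sum_e(c_e\,dU_e+h_e)\cdot dV_e,\qquad|h_e\cdot\xi|\le C\delta^{1/2}r_e\|\xi\|_e.\tag{6}$$

*The tuning.* Consider
$$\mathcal N_t(V)=\mathcal B_t(U,V)-\mathcal I(V)-\sum_et_ec_e^0\,dU_e\cdot dV_e=\mathcal R(V)+\sum_eh_e\cdot dV_e.$$
This functional vanishes on rigid fields because $\mathcal B_t$ is symmetric. Lemma 6 and Eq. (6) therefore give $|\mathcal N_t|\le\frac12\mathcal S$ for a fixed small $\delta$ and all $t\in\mathcal T$. By Hahn–Banach, the convex set
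$$\Gamma(t)=\Big\{t'\in\mathcal T:\ \mathcal N_t(V)=-\sum_et'_ec_e^0\,dU_e\cdot dV_e\ \text{ for all }V\Big\}$$
is nonempty.

Give $\mathcal T$ the product topology, in which it is compact and metrizable. Convergence of $t$ implies bounded pointwise convergence of $a$, and hence strong convergence of $H_tu$. With dominated convergence, this shows that $\Gamma$ has a closed graph. A map with closed graph and nonempty convex values, from a compact convex subset of a locally convex space to itself, has a fixed point [15].

At a fixed point, $\mathcal B_t(U,V)=\mathcal I(V)$ for all $V$. Set $\Phi_Q=H_tU$. A Lipschitz function $u$ defines the test field $(\langle u\rangle_{K_\nu})_\nu$, and differs from the interpolant of that field by an element of $\mathcal Z$. This proves the identity for Lipschitz $u$, and density completes the proof. □

## 3. Exact filling of networks

Sections 3A to 3C prove Proposition 5, with constants depending only on $M$. Call a Whitney cube *near* if it is within $n$ steps of a cube in $D$, where $n=n(M)$ is large. The preparations in Section 3A are carried out on the near cubes and on a margin of boundedly many further steps.

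**A. Preparing the network.** Replace each edge by a series of edges through successive adjacent cubes, with the same total resistance. Attach pendant paths so that every cube is a home. This is a refinement, in which $\Phi$ interpolates and $\Pi$ restricts. We may thus assume that edges join equal or adjacent cubes, and that each cube $Q$ contains a chosen node $i(Q)$.

Introduce a basis vector $\mathbf e_i$ for each node of $H$. Every node $\nu$ below carries a *value* $U_\nu$, which is an affine combination of boundedly many nearby $\mathbf e_i$. We set $U_i=\mathbf e_i$, and write $U_\nu[v]$ for the result of substituting $v_i$ for $\mathbf e_i$.

Attach to $i$, in the same cube, a terminal $i^*$ with conductance $c_i=\sum_jc_{ij}$ and value
$$U_{i^*}=\mathbf e_i+c_i^{-1}\sum_jc_{ij}(\mathbf e_i-\mathbf e_j).$$
Put $(\Pi u)_i=u_{i^*}$, and $(\Pi u)_i=u_i$ where no terminal is attached. The new edges contribute $\sum_i(u_{i^*}-u_i)\sum_jc_{ij}(v_i-v_j)$ to the energy. Summation by parts gives
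$$\sum_ec_e\,dU_e[v]\,du_e=\sum_{e\in H}c_e\,dv_e\,d(\Pi u)_e.\tag{7}$$
Every later change will preserve the left side. Note that $U_{i^*}[v]=v_i$ when $v$ is harmonic at $i$.

A *body* is a finite set of nodes in which every pair has positive conductance. A single node is a body. The *interior* of a body is the relative interior of the convex hull of its values. If $\sum_\nu\beta_\nu=0$ and $\sum_\nu\beta_\nu U_\nu=0$, then
$$\sum_{\nu'}\beta_\nu\beta_{\nu'}(U_\nu-U_{\nu'})=0\quad\text{for every }\nu.\tag{8}$$
Thus adding a multiple of $\beta_\nu\beta_{\nu'}$ to the conductances preserves Eq. (7).

**Lemma 9** (Merging). *If the interiors of two bodies $B$ and $B'$ meet, an arbitrarily small change preserving Eq. (7) makes $B\cup B'$ a body. Its interior contains both original interiors.*

*Proof.* Let $b$ and $b'$ be positive barycentric weights of a common interior point, and put $\beta=b-b'$. Add $-\eta\beta_\nu\beta_{\nu'}$, with $\eta>0$ small. This is positive for pairs in $(B\setminus B')\times(B'\setminus B)$, and all other pairs were already joined.

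The common point is interior to the joint hull. Any other interior point of $B$ or $B'$ is a strict convex combination of that point and a point of the hull, so it is interior too. □

In particular, a new node with any interior value can be added to a body. We use boundedly many such moves in each cube, with $\eta$ a small multiple of $r_Q$. Every affine span that occurs is a point or is spanned by boundedly many $\mathbf e_i$. The proof of Lemma 9 therefore keeps points at a distance from the relative boundary that is bounded below. Barycentric weights stay bounded below as well, and conductances remain comparable to $r_Q$.

*A body at each node.* Split each edge $ij$ into two parallel halves, one for each end. On the half belonging to $i$, insert in series a node of value $\frac14\mathbf e_i+\frac34\mathbf e_j$, located in $Q_i$. The point $\mathbf e_i$ is a strictly positive convex combination, with weights $b$, of the values of these nodes and $i^*$. Add $+\eta\beta_\nu\beta_{\nu'}$ with $\beta=b-\delta_i$. The star at $i$ becomes a body $B_i$, whose interior contains $\mathbf e_i$ and the midpoints $\frac12(\mathbf e_i+\mathbf e_j)$.

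*A body in each cube.* Perform the following round. For each neighbor $j$ of $i$, place in $Q_i$ a copy $B'$ of $B_j$, slightly shrunk about $\mathbf e_j$. Add its nodes one at a time to form the body $B_j\cup B'$. Then merge $B'$ with $B_i$, using the midpoint as a common interior point. The new $B_i$ consists of the old one and the copies it has received.

If the shrinking is mild enough, then after $l$ rounds the interior of $B_i$ contains every $\mathbf e_k$ within $l$ edges of $i$. After boundedly many rounds, all the bodies in a near cube $Q$ have a common interior point. Merge them into one body $B_Q$, with affine span $E_Q$. Its interior contains $\mathbf e_{i(Q'')}$ for every cube $Q''$ touching $Q$.

Every edge leaving $Q$ goes to an adjacent cube $Q'$. Its end values lie in $E_F:=E_Q\cap E_{Q'}$, where $F$ is the common face. This holds because the edge is either part of an original edge or joins a body to its copy.

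*A body across each face.* For every $Q''$ touching both $Q$ and $Q'$, add to both $B_Q$ and $B_{Q'}$ the vertices of a small cross-polytope in $E_F$, centered at $\mathbf e_{i(Q'')}$. After doing this for all faces, let $B_F^+\subset B_Q$ and $B_F^-\subset B_{Q'}$ consist of the nodes with values in $E_F$. These are bodies, and both interiors contain all these centers. Merge them. The edges between $Q$ and $Q'$ are now exactly the pairs in $B_F^+\times B_F^-$.

**B. Passing the currents through the faces.** For each Whitney cube, let $\chi_Q$ be a smooth tensor-product cutoff that equals one within $r_Q/16$ of $Q$ and vanishes beyond $r_Q/8$, in the maximum norm. Set
$$f_0=\frac{\sum_Q\chi_Q\,\mathbf e_{i(Q)}}{\sum_Q\chi_Q},$$
taking $i(Q)$ to be any nearby node outside the prepared region. Near each side of a face, $f_0$ depends only on the coordinate along that side.

Let $F$ be a face of a cube in $D$, rescaled to unit size. We replace the edges across $F$ by wiring each point of $F$ to the nodes of $B_F^+\cup B_F^-$. For a probability vector $b(x)$ on these nodes and a function $w(x)>0$, put $\rho_j=wb_j$ and $f=\sum_jb_jU_j$. The star–mesh identity reads
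$$\sum_j\rho_j(f-U_j)(u(x)-u_j)=w\sum_{j<k}b_jb_k(U_j-U_k)(u_j-u_k).\tag{9}$$

Choose $b$ smooth and strictly positive, subject to two requirements.

- Near $\partial F$, it is the average of barycentric weights for $f_0(x)$ on $B_F^+$ and on $B_F^-$. We obtain these by combining fixed weights for the points $\mathbf e_{i(Q'')}$ with the coefficients that define $f_0$. In this region, $f=f_0$ and the current into each side vanishes.
- For each $(j,k)\in B_F^+\times B_F^-$, there is a separate disc on which $b$ is within $\eta$ of $\frac12(\delta_j+\delta_k)$.

Let $\zeta_{jk}\ge0$ be a smooth bump of integral one on that disc, and take $w=\eta+\sum w_{jk}\zeta_{jk}$. For the pairs across $F$, the equations
$$\int_Fwb_jb_k=c_{jk}$$
form a linear system with matrix $\frac14I+\mathcal O(\eta)$ and right side $c_{jk}+\mathcal O(\eta)$. For small $\eta$, it has a positive solution. For pairs on the same side, the integral is $\mathcal O(\eta)$, and we subtract it from the existing conductance. By Eq. (9), the edges across $F$ have been removed without changing Eq. (7).

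It remains to wire $F$ to all of $B_Q$. Let $\beta$ be positive barycentric weights of $\mathbf e_{i(Q)}$ on $B_Q$, minus such weights on $B_F^+$. Extend $\rho$ by zero and add $\eta'\beta_j$ to $\rho_j$. For small $\eta'$, every density on $B_Q$ becomes positive, and the current $g=\sum_{j\in B_Q}\rho_j(f-U_j)$ is unchanged.

The load at $j$ changes by $\eta'\beta_j(U_j-\langle f\rangle_F)$. Write $\langle f\rangle_F=\sum_{k\in B_Q}s_kU_k$, with bounded coefficients summing to one. Subtracting $\eta'(\beta_js_k+\beta_ks_j)$ from $c_{jk}$ cancels this change. We do the same on the other side.

Let $\Sigma_Q$ be the union of the faces of $Q$ that have been cut in this way. It equals $\partial Q$ for cubes in $D$. Whenever it is nonempty, the hubs $B_Q$ and the data on $\Sigma_Q$ satisfy Assumption 1 with a uniform constant, after rescaling $Q$ and identifying $E_Q$ with $\mathbb R^m$.

**C. Proof of the local filling.** We now apply Section 2 in each cube.

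*Proof of Proposition 5.* In each cube in $D$, replace the circuit by the medium of Proposition 8(b). In each other cube with $\Sigma_Q\ne\emptyset$, replace it by the network of Proposition 8(a). Rescaling multiplies conductances by $r_Q$ and leaves the bounds on $a$ unchanged.

Suppose that two of these boundary networks share a mesh vertex $q$ of the same absolute mesh width. Then $q$ lies on the side of a face, so $g(q)=0$. In each network, the nodes over $q$ form a body whose values have mean $f(q)$. Merge these two bodies, using equal barycentric weights and $\eta$ a small multiple of the mesh width. This defines $H'$.

*Regularity.* Give each remaining node of an old cube $Q$ a new home at the center of $Q$. Give each boundary node a home whose side, and whose distance from $q$, are comparable to its mesh width. A new Whitney cube is either comparable to the old cube containing it or lies close to an exposed face. This gives conditions 1 and 2 of Definition 3. Since $\partial Z'$ is uniformly Lipschitz, every edge spans boundedly many steps.

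For the path condition, it suffices to join nodes with nearby homes.

- At the scale of the old cubes, each near cube carries a body, adjacent near cubes outside $D$ are joined directly, and boundary nodes of comparable size reach the hubs in boundedly many edges.
- Away from the near cubes, the old short paths survive, provided $n$ is large.
- At smaller scales, nearby points of $\partial Z'$ are joined by a curve of comparable length in $\partial Z'$. The boundary networks and the merges just made follow such a curve with boundedly many edges.

Thus $H'$ is $M'$-regular.

*The maps.* Let $\Phi v$ equal $v$ on $Z$, $\Phi_Q[v]$ on a filled cube, and $U_\nu[v]$ at a node. Define $\Pi$ as before, reading $u_{i^*}$ as $\langle u\rangle_{K_{i^*}}$ in a filled cube. Poincaré's inequality shows that $\Pi$ is bounded.

To bound $\Phi$, let $o_Q$ be the oscillation of $v$ over the nodes within a suitable bounded number of steps of $Q$. Then $\sum_Qr_Qo_Q^2\le C\|v\|^2$. Modify $f_0$ near the interiors of the cut faces to obtain an extension $\hat f$ of $f$, with $|\nabla\hat f|\le C/r_Q$. Let $\tilde w$ equal $\Phi v$ on $Z'$ and $\hat f[v]$ elsewhere. Its traces match across all faces. If $\tilde v$ nearly attains the norm of $v$, then
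$$\sum_Q\Big(\|\nabla(\tilde w-\tilde v)\|_{L^2(Q)}^2+r_Q^{-2}\|\tilde w-\tilde v\|_{L^2(Q)}^2\Big)\le C\|v\|^2.$$
A cutoff near $Z$ shows that $\tilde w-\tilde v$, extended by zero, lies in $H^1(\mathbb R^3)$. At a node of size $r$ in $Q$, the value of $\Phi v$ differs from the mean of $\tilde w$ on its home by at most $Cro_Q/r_Q$. Summing over these nodes contributes at most $Cr_Qo_Q^2$ to the squared norm. Hence $\Phi$ is bounded.

*The identity.* Proposition 8(a) extends to all $u\in\mathcal D(H')$. Indeed, both sides are continuous, and functions arising from a smooth $\tilde u$ with finitely many altered node values are dense.

By the trace and Poincaré inequalities, the deviations of the hub values and of the face values of $u$ (in mean square) from $\langle\tilde u\rangle_Q$ are square summable with weights $r_Q$. The same holds for $o_Q$. Thus the summation by parts in Eq. (7) converges absolutely, as does the sum of all the later local identities. Adding the common energy on $Z$ gives Eq. (1). Properties 1–3 follow directly from the construction. □

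**D. Filling all of space.** The next argument is analogous to the light-cone argument for circuits of bounded depth.

*Proof of Theorem 2.* The network is a hybrid $H^0$ with empty solid. Let $M_*$ bound the constants produced by four applications of Proposition 5. It depends only on $\kappa$, and not on the solids used. Fix an integer $b$ much larger than $M_*$.

Let $\sigma$ range over the closed vertices, edges, squares, and cubes of the grid $12b\,\mathbb Z^3$. Let $N_\sigma$ be the closed neighborhood of $\sigma$ of radius $(4-\dim\sigma)b$ in the maximum norm. For a subcomplex $S$, put
$$Z_S=\bigcup_{\sigma\in S}N_\sigma,\qquad D_\sigma=N_\sigma\setminus Z_{\partial\sigma}.$$
Locally, after reflecting coordinates, $Z_S$ is closed under decreasing any coordinate. It is therefore a solid.

If neither of $\sigma,\sigma'$ contains the other, then
$$\operatorname{dist}(D_\sigma,D_{\sigma'})\ge b.\tag{10}$$
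To see this, let $k=\dim\sigma\le\dim\sigma'$. On $D_\sigma$, the normal coordinates are within $(4-k)b$ of their grid values, while the tangential coordinates are at least $(5-k)b$ from all grid values. Any coordinate in which the factor of $\sigma$ is not contained in that of $\sigma'$ now separates the two sets by at least $b$.

For $k=0,1,2,3$, obtain $H^{k+1}$ from $H^k$ by filling all $D_\sigma$ with $\dim\sigma=k$. The solid of $H^4$ is $\mathbb R^3$, so $H^4$ is a coefficient $a$. Let $\Phi$ and $\Pi$ be the composite maps, and set $\phi_i=\Phi\delta_i$. By property 2 of Proposition 5, $(\Pi u)_i=\langle u\rangle_{P_i}$ for a set $P_i$ of the required size. Eq. (1) gives (a). Property 3 gives (b), since each prolongation preserves harmonicity.

For (c), property 1 and Eq. (10) split the construction into one operation for each $\sigma$. Operations at cells that are not incident act in disjoint regions. They commute, as do their maps. For any subcomplex $S$, we may therefore perform the operations in $S$ first, in order of dimension, to obtain a hybrid $H_S$. We then perform the others, again in order of dimension.

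The operations that meet a ball of radius $b/4$ form a chain of cells, and those already performed form an initial part of that chain. Each intermediate hybrid thus agrees locally with some $H^k$, and the proof in Section 3C applies unchanged. We conclude that $H^4$ refines $H_S$, through a map $\Pi_S$ that is a factor of $\Pi$.

Let $X$ be a cube of the coarse grid, and let $S$ consist of $X$ and its faces of all dimensions. Let $X^+$ be the neighborhood of $X$ of radius $5b$. Outside $X^+$, the hybrid $H_S$ is the original lattice. Let $J$ be the finite set of nodes outside $X^+$ that have a neighbor inside it.

Suppose that $u$ solves the homogeneous equation in a sufficiently large fixed neighborhood of $X$. Then $w=\Pi_Su$ is harmonic near $X^+$, equals $u$ on $X$, and satisfies $w_j=\bar u_j$ for $j\in J$. If these values vanish, then $w1_{X^+}$ is an admissible test function, and
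$$\mathcal E_{H_S}(w1_{X^+},w1_{X^+})=\mathcal E_{H_S}(w,w1_{X^+})=0.$$
Connectedness and the matching of traces give $w1_{X^+}=0$. Hence $u|_X$ is a linear function of $(\bar u_j)_{j\in J}$, say $u|_X=\sum_{j\in J}\bar u_j\psi_j^X$. Set $\psi_j=\sum_X1_X\psi_j^X$, with $\psi_j^X=0$ for $j\notin J$. Enlarging $C$ proves (c). □

**E. Consequences for Green's functions.** We finish by deducing the main theorem.

*Proof of Theorem 1.* (i) Let $\mathscr F_a$ now denote the solution operator on $\mathbb R^3$, and put $p_i=1_{P_i}/|P_i|$. By Theorem 2(a), the function $\sum_j\mathbf G_{ji}\phi_j$ solves the equation with source $p_i$. It has finite energy and lies in $L^6$, by the discrete Sobolev inequality and the bounds on $\phi_j$. It therefore equals $\mathscr F_ap_i$. By (b),
$$(p_j,\mathscr F_ap_i)=\mathbf G_{ij}\quad\text{when }|i-j|\text{ is large}.$$
Let $\varphi$ and $\varphi'$ be supported in unit balls that are sufficiently far apart. Apply (c) to $\mathscr F_a\varphi'$, use symmetry, and apply (c) to $\mathscr F_ap_i$:
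$$(\varphi,\mathscr F_a\varphi')=\sum_i(\varphi,\psi_i)(\mathscr F_ap_i,\varphi')=\sum_{i,j}(\varphi,\psi_i)\,\mathbf G_{ij}\,(\psi_j,\varphi').$$
This proves (i), after enlarging $C$.

(ii) Extend $A$ by the identity and mollify it. Bounded almost-everywhere convergence of the coefficients gives norm convergence of the solution operators, by Rellich's theorem. We may thus assume that $A$ is smooth.

The compact set $\{\kappa^{-1}I\le A\le\kappa I\}$ lies in the interior of a cone generated by finitely many matrices $zz^\top$, with $z\in\mathbb Z^3$. We include the coordinate vectors and keep only one of each pair $\pm z$. As in [16], a partition of unity gives
$$A(x)=\sum_zc_z(x)\,zz^\top,$$
where the $c_z$ are smooth, with positive upper and lower bounds depending only on $\kappa$.

For $s>0$, apply Theorem 2 to the network $c_{i,i+z}=c_z(s(i+z/2))$, and shrink space by the factor $s$. Call the resulting coefficient $a_s$. Its bounds depend only on $\kappa$. Once $3Cs<h$, part (c) shows that the range of every block in (ii) lies in the span of finitely many rescaled $\psi_i$.

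It remains to prove that $\mathscr F_{a_s}\to\mathscr F_A$. Let $s\to0$ and $\varphi_s\rightharpoonup\varphi$ in $L^2$. Along a subsequence, $u_s=\mathscr F_{a_s}\varphi_s$ converges to some $u$, weakly in $H_0^1$ and strongly in $L^2$. For $\zeta\in C_c^\infty(\Omega)$, the functions $\zeta_s=\sum_i\zeta(si)\phi_i(\cdot/s)$ converge to $\zeta$ in $L^2$. Part (a) and Taylor's formula give
$$\int\varphi_s\zeta_s=s^3\sum_i\langle u_s\rangle_{sP_i}\big(-\nabla\cdot(A\nabla\zeta)(si)+\mathcal O(s)\big),$$
where the sum runs over $si$ within $\mathcal O(s)$ of the support of $\zeta$. By Poincaré's inequality, the right side tends to $-\int u\,\nabla\cdot(A\nabla\zeta)$. Thus $u=\mathscr F_A\varphi$. Since the weakly convergent sequence was arbitrary and $\mathscr F_A$ is compact, the operators converge in norm. □

**Remark 10** (Ranks cannot be bounded at all levels). *Let $A$ be uniformly elliptic, let $x_0$ be a Lebesgue point of $A$, and let $X,Y$ be disjoint closed balls. Then the rank of $G_A$ on $(x_0+rX)\times(x_0+rY)$ tends to infinity as $r\to0$.* Indeed, the rescaled coefficients converge locally in $L^2$ to $A(x_0)$. For a fixed compactly supported source, the rescaled solutions converge weakly in $\dot H^1(\mathbb R^3)$ to the constant-coefficient solution. The limiting block has infinite rank by unique continuation, and rank is lower semicontinuous under weak operator convergence.
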